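# How Far Can the Spanning Set Be Compressed? Minimax Rates for the Double Nyström Method in Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Contents

- A Main Results
- B Analysis in the Trace Norm
- C Analysis in the Other Schatten Norms
- D Analysis of Arbitrary Compression Rules
- E Analysis of the Inner Nyström Step

Table 1: Worst-case expected excess error of the rank-$k$ approximation when $s$ samples are compressed to $\ell$ vectors. Entries are in units of $\operatorname{tr}K$ and are sharp up to factors depending only on $p$.

| norm | standard ($\ell=k$) | CAPS + one-shot | one-shot ($\ell=s$) | least $\ell$ with the one-shot rate |
|---|---|---|---|---|
| trace (kernel PCA) | $\sqrt{k/s}$ | $k/\sqrt{\ell s}$ | $k/s$ | $s$ |
| Frobenius | $1/\sqrt s$ | $\sqrt k/s+k/(\ell\sqrt s)$ | $\sqrt k/s$ | $\sqrt{ks}$ |
| Schatten $p<\infty$ | $k^{1/p}/\sqrt{ks}$ | $k^{1/p}/s+k\ell^{1/p-1}/\sqrt{\ell s}$ | $k^{1/p}/s$ | $k(s/k)^{p/(3p-2)}$ |

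## A Main Results

In this section, we ask how small the intermediate dimension of the double Nyström method (Lim et al., 2015) can be. That method samples $s$ points, compresses them to $\ell$ vectors, and extracts a rank-$k$ approximation from those vectors. We determine the worst-case cost of the compression for all $k\le\ell\le s$, without an eigengap assumption. We also prove that no other way of compressing the sample has a better rate. As Tbl 1 shows, the answer depends on the norm.

### A.1 The Compression Problem

Let $K=\Phi^\top\Phi\ne0$ be an $n\times n$ kernel matrix, and let $1\le k\le\ell\le s$. Draw $s$ columns of $\Phi$ independently, with probabilities $K_{jj}/\operatorname{tr}K$. Normalize them to unit length to obtain the spanning set $S=[x_1,\dots,x_s]$. For a kernel with constant diagonal, such as the Gaussian kernel, this is uniform sampling with replacement.

A *compression rule* is a measurable, possibly randomized map from $S$ to a matrix $W=SA$ with $A\in\mathbb R^{s\times\ell}$. The CAPS rule of Lim et al. takes $A=V_{S,\ell}$, the top $\ell$ eigenvectors of $K_S=S^\top S$. The one-shot Nyström method (Fowlkes et al., 2004) then returns

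$$\tilde K_k=\big(\Phi^\top W(W^\top W)^\dagger W^\top\Phi\big)_k,$$

where $(\cdot)_k$ denotes rank-$k$ truncation. With CAPS, the case $\ell=k$ is the standard Nyström method, and $\ell=s$ is the uncompressed one-shot method.

Let $\|\cdot\|_p$ be the Schatten norm, $1\le p<\infty$, and define

$$\mathrm{err}_p=\frac{\|K-\tilde K_k\|_p-\|K-K_k\|_p}{\operatorname{tr}K},\qquad \rho_p=\frac{k^{1/p}}{s}+\frac{k\,\ell^{1/p-1}}{\sqrt{\ell s}}.$$

Lim et al. study the cases $p=1$ and $p=2$. Their excess reconstruction error $\epsilon_1$ equals $\mathrm{err}_1\operatorname{tr}K$, and their experiments use the Frobenius norm. Below, $C_p$ denotes constants that depend only on $p$.

### A.2 Accuracy and Efficiency

**Theorem 1.** *For every $K$, CAPS satisfies $\mathbb E\,\mathrm{err}_p\le C_p\rho_p$. For $p=1$, it satisfies $\mathbb E\,\mathrm{err}_1\le40k/\sqrt{\ell s}$.*

**Theorem 2.** *For every compression rule, there is a kernel matrix with unit diagonal for which $\mathbb E\,\mathrm{err}_p\ge\rho_p/135$.*

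Comparing the two terms of $\rho_p$ answers the question.

**Corollary 1.** *Compression preserves the order of the worst-case one-shot error if and only if $\ell\gtrsim k(s/k)^{p/(3p-2)}$.*

For large $n$, a direct implementation uses $\Theta(ns\ell)$ arithmetic operations in addition to its $ns$ kernel evaluations. The next corollary compares methods by this operation count.

**Corollary 2.** *Let $c>0$ be a sufficiently small absolute constant.*

1. *Guaranteeing $\mathbb E\,\mathrm{err}_1\le\epsilon\le c$ costs $\Theta(nk^2/\epsilon^2)$, whatever the ratio $\ell/s$.*
2. *Guaranteeing $\mathbb E\,\mathrm{err}_2\le\epsilon\le c/\sqrt k$ costs $\Theta(nk/\epsilon^2)$ both for $\ell=k$ and for $\ell=s$. The minimum over $\ell$ is $\Theta(nk^{5/4}/\epsilon^{3/2})$, attained at $\ell\asymp\sqrt{ks}$.*

*Proof.* The first claim follows from $\rho_1\asymp k/\sqrt{\ell s}$. For the second, $\rho_2\lesssim\epsilon$ means $s\gtrsim\sqrt k/\epsilon$ and $\ell\sqrt s\gtrsim k/\epsilon$. Substituting $\ell=k$ or $\ell=s$ gives the two endpoint costs. In general $s\ell=\sqrt s\cdot\ell\sqrt s$ is smallest when both constraints are tight. □

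Thus compression gives a polynomial saving over both classical methods in the Frobenius norm. In the worst case, it gives none for kernel PCA.

The double Nyström method approximates $V_{S,\ell}$ by an inner one-shot step with $m$ subsamples. Up to logarithms, this changes only the first term of $\rho_p$.

**Theorem 3.** *Let $2k\le\ell\le m\le s$, and compute $A$ by the one-shot method from the first $m$ columns of $K_S$. Let $0<\alpha<1$ and $L=\log(2s/\alpha)$. With probability at least $1-\alpha$,*

$$\mathrm{err}_p\le C_p\Big(\frac{k^{1/p}L}{m}+\frac{k\,\ell^{1/p-1}\sqrt L}{\sqrt{\ell s}}\Big).$$

*The second term can be omitted if $\lambda_k(K)\ge16\lambda_{\ell+1}(K)$. Conversely, for some $K$ with unit diagonal, $\mathbb E\,\mathrm{err}_p$ is at least $1/135$ times the bracket with $L$ replaced by $1$.*

### A.3 Comparison with Earlier Bounds

The closest earlier results concern the two endpoints in the trace norm.

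**Proposition 1.** *If $\ell=s$, then $\mathbb E\,\mathrm{err}_1\le k/s$ (Frieze et al., 2004). If $\ell=k$, then $\mathbb E\,\mathrm{err}_1\le2\sqrt{k/s}$ (Drineas et al., 2006).*

**Remark 1.** Thm 1 and Thm 2 fill in the range between these results. In the trace norm, $s$ samples compressed to $\ell$ vectors are worth $\sqrt{\ell s}$ uncompressed samples. In the Frobenius norm with constant diagonal, the classical bound for the standard method is $O((k/s)^{1/4})$ (Drineas & Mahoney, 2005; Kumar et al., 2012). Mahdavi et al. (2012) improve it to $O(s^{-1/2})$ under a large eigengap.

**Remark 2.** Earlier analyses of two-level schemes give different kinds of guarantee. The bound in Thm 3 of Lim et al. (2015) divides by the $k$-th eigengap, and Lim et al. (2018) show that additional layers decrease the error. Chenakkod & Dereziński (2026) bound the spectral error of a rank-$O(k)$ approximation obtained by compressing a larger sparse sketch. Haas et al. (2026) give gap-dependent angle bounds for enlarged sample eigenspaces in a spiked Gaussian model. We know of no earlier sharp rate for $k\ll\ell\ll s$.

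**Remark 3.** Thm 2 concerns the sampling model of Section A.1. Incoherence or other sampling distributions allow relative-error bounds (Musco & Musco, 2017; Wang et al., 2019). We do not treat $p=\infty$.

### A.4 Notation and Tools

We scale so that $\operatorname{tr}K=1$, and pad $\Phi$ with zeros so that all eigenvalue indices below exist. We write $\|\cdot\|$ for the operator or Euclidean norm, and $J^\perp=I-J$ for a projector $J$. Set

$$\Sigma=\Phi\Phi^\top=\mathbb E\,x_1x_1^\top,\qquad H=SS^\top/s,\qquad\Delta=H-\Sigma,\qquad T=\|K-K_k\|_p.$$

Let $(\lambda_i,u_i)$ be the eigenpairs of $\Sigma$, and let $\hat\lambda_i$ be the eigenvalues of $H$, in decreasing order. Let $\Pi_*$ project onto $u_1,\dots,u_k$. Since the samples are independent unit vectors,

$$\lambda_i,\hat\lambda_i\le1/i,\qquad\mathbb E\|\Delta\|_F^2\le1/s,\qquad\mathbb E\|\Delta u_i\|^2\le\lambda_i/s.\tag{1}$$

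Let $P$ project onto $\operatorname{col}(W)$, and put $Q=P^\perp$ and $\theta_i=\lambda_i(P\Sigma P)\le\lambda_i$. Then $\tilde K_k=\Phi^\top\Pi\Phi$, where $\Pi\preceq P$ projects onto the top $\min(k,\operatorname{rank}P)$ eigenvectors of $P\Sigma P$.

The matrices $K-\tilde K_k$ and $\Pi^\perp\Sigma\Pi^\perp$ have the same nonzero eigenvalues $e_j$. Interlacing gives $\delta_j:=e_j-\lambda_{k+j}\ge0$, and

$$\mathrm{err}_1=\|\delta\|_1=\sum_{i\le k}(\lambda_i-\theta_i),\qquad\mathrm{err}_p\le\|\delta\|_p.\tag{2}$$

For CAPS, $P$ projects onto the top $\min(\ell,\operatorname{rank}H)$ eigenvectors of $H$. Hence $QHP=0$ and $\|QH\|=\tau:=\hat\lambda_{\ell+1}$.

We use Mirsky's inequality $\|\lambda(A)-\lambda(B)\|_p\le\|A-B\|_p$ for symmetric matrices. We also use three published facts about a sum $Y=\sum_jY_j$ of independent random matrices.

**(R)** (Junge & Xu, 2003) If the $Y_j$ are centered and $q\ge2$, then

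$$\mathbb E\|Y\|_q^q\le C_q\Big[\operatorname{tr}\big(\textstyle\sum\mathbb EY_jY_j^\top\big)^{q/2}+\operatorname{tr}\big(\sum\mathbb EY_j^\top Y_j\big)^{q/2}+\sum\mathbb E\|Y_j\|_q^q\Big].$$

**(C)** (Tropp, 2012) If $0\preceq Y_j\preceq RI$ and $\vartheta>0$, then $\mathbb E\operatorname{tr}e^{\vartheta Y}\le\operatorname{tr}\exp\big(R^{-1}(e^{\vartheta R}-1)\,\mathbb EY\big)$.

**(B)** (Tropp, 2015, Ch. 7) Suppose that the $Y_j$ are centered and symmetric, $\|Y_j\|\le R$, and $\mathbb EY^2\preceq M$. For $y\ge\|M\|^{1/2}+R/3$,

$$\Pr(\|Y\|\ge y)\le8\,\frac{\operatorname{tr}M}{\|M\|}\exp\Big(\frac{-y^2/2}{\|M\|+Ry/3}\Big).$$

## B Analysis in the Trace Norm

In this section, we prove Thm 1 for $p=1$. We construct trial vectors in $\operatorname{col}(W)$ by applying a smooth spectral cutoff of $H$ to the true principal directions.

Let $\eta=1/\sqrt{\ell s}$, and let $a$ be the mean of $\hat\lambda_j$ over $\ell/2<j\le\ell$. Then $\tau\le a\le1/\ell$ and $\eta\le1/\ell$. Let $f_a$ equal $1$ on $(-\infty,a]$ and $0$ on $[a+2\eta,\infty)$, with

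$$f_a'(y)=-\eta^{-1}\big(1-|y-a-\eta|/\eta\big)_+.$$

### B.1 The Proof of Lemma 1

The first lemma shows that the cutoff overfits the sample only slightly. Its proof combines leave-one-out stability (Bousquet & Elisseeff, 2002) with the standard Fourier method for operator Lipschitz estimates (see Aleksandrov & Peller, 2016).

**Lemma 1.** *Let $u$ be a fixed unit eigenvector of $\Sigma$ with eigenvalue $\lambda\le6/\ell$, and let $w=f_a(H)u$. Then $\mathbb E\,w^\top\Delta w\le32\eta$.*

*Proof.* Define $a'$ and $w'$ in the same way from $H'=H-x_1x_1^\top/s$. They are independent of $x_1$. In passing from $H$ to $H'$, no eigenvalue increases and the total decrease is $1/s$. Hence $|a-a'|\le2/(\ell s)$, and

$$\|f_a(H')-f_{a'}(H')\|\le2/(\ell s\eta).$$

The function $(1-|y|/\eta)_+$ is the characteristic function of a probability measure $\pi$, the Fejér distribution. Apply the identity $f(y)-f(y')=(y-y')\int_0^1f'(zy+(1-z)y')\,dz$ between the spectral projectors of $H'$ and $H$. This gives

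$$f_a(H)-f_a(H')=-\frac1\eta\int\!\!\int_0^1e^{-i\xi(a+\eta)}e^{i\xi(1-z)H'}\,\frac{x_1x_1^\top}{s}\,e^{i\xi zH}\,dz\,\pi(d\xi).$$

Therefore

$$\|(f_a(H)-f_a(H'))u\|\le\frac1{s\eta}\int\!\!\int_0^1|x_1^\top e^{i\xi zH}u|\,dz\,\pi(d\xi).$$

By exchangeability, $\mathbb E|x_1^\top e^{i\xi zH}u|^2=\mathbb E\,u^\top Hu=\lambda$. Minkowski's inequality now yields

$$\beta:=(\mathbb E\|w-w'\|^2)^{1/2}\le\frac{\sqrt\lambda+2/\ell}{s\eta}.$$

Let $b_1^2=\mathbb E\,w^\top Hw\le\lambda$ and $b_2^2=\mathbb E\,w^\top\Sigma w$. Exchangeability and independence give

$$b_1=\big(\mathbb E(x_1^\top w)^2\big)^{1/2}\le\big(\mathbb E\,w'^\top\Sigma w'\big)^{1/2}+\beta\le b_2+2\beta.$$

Thus $b_1^2-b_2^2\le2b_1(b_1-b_2)\le4\sqrt\lambda\,\beta$. Since $\lambda\le\min(1,6/\ell)$, this is at most $32/(\ell s\eta)=32\eta$. □

### B.2 The Proof of Theorem 1 for $p=1$

**Theorem 1 (case $p=1$).** *CAPS satisfies $\mathbb E\,\mathrm{err}_1\le40k\eta$.*

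*Proof.* For $i\le\ell$, we have $\lambda_i(PHP)=\hat\lambda_i$. Two applications of Mirsky's inequality give

$$\mathrm{err}_1=\sum_{i\le k}(\lambda_i-\hat\lambda_i)+\sum_{i\le k}(\hat\lambda_i-\theta_i)\le2\sqrt k\,\|\Delta\|_F.\tag{3}$$

This suffices when $\ell\le4k$. Assume now that $\ell>4k$, and put $j=\lfloor\ell/2\rfloor+1$. By Weyl's inequality,

$$a\le\hat\lambda_j\le\theta_k+\lambda_{j-k+1}(P\Delta P)\le\theta_k+2\|\Delta\|_F/\sqrt\ell.\tag{4}$$

Let $w_i=f_a(H)u_i$ and $v_i=u_i-w_i$. Since $a\ge\tau$, we have $\sum_{i\le k}v_iv_i^\top\preceq(I-f_a(H))^2\preceq P$. It follows that

$$\sum_{i\le k}v_i^\top(\Sigma-\theta_kI)v_i\le\operatorname{tr}(P\Sigma P-\theta_kI)_+=\sum_{i\le k}(\theta_i-\theta_k).$$

Using $(\lambda_iI-\Sigma)u_i=0$, we obtain

$$\mathrm{err}_1\le\sum_{i\le k}D_i,\qquad D_i=(\lambda_i-\theta_k)(1-\|v_i\|^2)+w_i^\top(\lambda_iI-\Sigma)w_i.$$

Reiß & Wahl (2020) use a similar decomposition around a reference level for ordinary PCA.

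Fix $i$ and omit the index. Let $\nu$ be the spectral probability measure of $H$ at $u$. Then $\int(\lambda-y)^2d\nu=\|\Delta u\|^2$ and $\mathbb E\int(\lambda-y)\,d\nu=0$.

If $\lambda>6/\ell$, then $f_a$ vanishes above $\lambda/2$. Hence

$$D\le\lambda(1-\|v\|^2+\|w\|^2)=2\lambda\int f_a\,d\nu\le8\|\Delta u\|^2/\lambda,$$

and Eqn (1) gives $\mathbb ED\le8/s\le8\eta$.

Suppose that $\lambda\le6/\ell$. Wherever $f_a(y)\ne0$, we have $\lambda-a\le2\eta+(\lambda-y)_+$. Using Eqn (4) and $\Sigma=H-\Delta$, we get

$$D\le\frac{2\|\Delta\|_F}{\sqrt\ell}+2\eta+2\int(\lambda-y)_+\,d\nu+w^\top\Delta w.$$

The third term has expectation $\mathbb E\int|\lambda-y|\,d\nu\le\sqrt{\lambda/s}\le\sqrt6\,\eta$. By Eqn (1) and Lem 1, $\mathbb ED\le(4+\sqrt6+32)\eta<40\eta$. □

## C Analysis in the Other Schatten Norms

In this section, we show that the error added by compression lies mostly among small eigenvalues, which a norm with $p>1$ discounts. We provide three lemmas before finishing the proof of Thm 1.

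A *cut* is a pair $(t,r)$ with $t>0$ and $\lambda_r\ge t\ge\lambda_{r+1}$, where $\lambda_0=\infty$. Given a cut, set

$$U=[u_1,\dots,u_r],\qquad\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad X=QU\Lambda^{1/2}.$$

### C.1 The Proof of Lemma 2

**Lemma 2.** *For any $W$ and any cut, $\sum_{i\le r}(\lambda_i-\theta_i)\le\|X\|_F^2$ and*

$$\|K-\tilde K_k\|_p\le\big(T^p+p(5t)^{p-1}\mathrm{err}_1\big)^{1/p}+10\|X\|_{2p}^2.$$

*Proof.* Let $N=\Phi^\top P\Phi$ and $F=K-N\succeq0$. Let $V=\Phi^\top U\Lambda^{-1/2}$, and complete it to an orthonormal eigenbasis $[V,V_\perp]$ of $K$. Then $V^\top FV=X^\top X$ and $\|F^{1/2}V_\perp\|^2\le t$. The first claim follows from $\sum_{i\le r}\theta_i\ge\operatorname{tr}(V^\top NV)$.

Let $\tilde V$ contain the eigenvectors of $N$ with eigenvalues at least $3t$, so that $N\tilde V=\tilde V\Theta$. Put $Z=V_\perp^\top\tilde V$. As in Davis & Kahan (1970), we use the equation

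$$Z\Theta=(V_\perp^\top KV_\perp)Z-V_\perp^\top F\tilde V.$$

It gives $3t\|Z\|_{2p}\le t\|Z\|_{2p}+\sqrt t\,\|F^{1/2}\tilde V\|_{2p}$. Since $\tilde V=VV^\top\tilde V+V_\perp Z$,

$$\|F^{1/2}\tilde V\|_{2p}\le\|X\|_{2p}+\sqrt t\,\|Z\|_{2p}\le\|X\|_{2p}+\tfrac12\|F^{1/2}\tilde V\|_{2p}.$$

Thus $J=\tilde V\tilde V^\top$ satisfies $\|JFJ\|_p\le4\|X\|_{2p}^2$.

We have $F\preceq2JFJ+2J^\perp FJ^\perp$ and $F\preceq F^{1/2}VV^\top F^{1/2}+tI$. Therefore $K-\tilde K_k=(N-N_k)+F\preceq B+G$, where

$$B=N-N_k+2tJ^\perp,\qquad G=2JFJ+2J^\perp F^{1/2}VV^\top F^{1/2}J^\perp.$$

Here $G\succeq0$ and $\|G\|_p\le10\|X\|_{2p}^2$. The matrix $B$ is diagonal in the eigenbasis of $N$, and each of its entries above $5t$ is some $\theta_i$ with $i>k$. Hence $\lambda_j(B)\le\max(\lambda_{k+j},5t)$.

Set $e_j'=\min\{e_j,\max(\lambda_{k+j},5t)\}$. Then $0\le e_j-e_j'\le\lambda_j(B+G)-\lambda_j(B)$, so Mirsky's inequality gives $\|e-e'\|_p\le\|G\|_p$. For each $j$, either $e_j'=\lambda_{k+j}$ or $\lambda_{k+j}\le e_j'\le5t$. In both cases,

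$$(e_j')^p\le\lambda_{k+j}^p+p(5t)^{p-1}\delta_j.$$

Summing over $j$ and using Eqn (2) finishes the proof. □

We will use Lem 2 through the following implication, which holds because $(T+y)^p-T^p\ge\max(T^{p-1}y,y^p)$:

$$t^{p-1}z\le C_p(T^{p-1}\rho+\rho^p)\ \Longrightarrow\ \big(T^p+p(5t)^{p-1}z\big)^{1/p}\le T+C_p'\rho.\tag{5}$$

### C.2 The Proof of Lemma 3

For $\gamma\ge1/s$, let $\Sigma_\gamma$ be $\Sigma$ with each eigenvalue $\lambda_i$ replaced by $\max(\lambda_i,\gamma)$. Let $E_\gamma=\Sigma_\gamma^{-1/2}\Delta\Sigma_\gamma^{-1/2}$. For $q\ge2$ and any fixed matrix $O$ with orthonormal columns,

$$\mathbb E\|E_\gamma O\|_q^q\le C_q\min(\operatorname{rank}O,1/\gamma)\,(s\gamma)^{-q/2}.\tag{6}$$

To see this, put $z=\Sigma_\gamma^{-1/2}x_1$ and $y=O^\top z$. Then $\|y\|^2\le\|z\|^2\le1/\gamma$ and $\mathbb Ezz^\top\preceq I$, so $\kappa:=\mathbb E\|y\|^2\le\min(\operatorname{rank}O,1/\gamma)$. Both $\mathbb E\|y\|^2zz^\top$ and $\mathbb E\|z\|^2yy^\top$ have norm at most $1/\gamma$ and trace at most $\kappa/\gamma$. Also $\mathbb E\|zy^\top\|_q^q\le\kappa\gamma^{1-q}$.

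The matrix $E_\gamma O$ is the centered average of $s$ copies of $zy^\top$. Thus (R) gives the bound $C_q\kappa[(s\gamma)^{-q/2}+(s\gamma)^{1-q}]$, which implies Eqn (6).

**Lemma 3.** *For CAPS and a deterministic cut with $t\ge1/s$, there is a random variable $\zeta\ge0$ such that*

$$\|X\|_{2p}^2\le10r^{1/p}\tau\,\mathbf 1\{2\tau>t\}+\zeta,\qquad\mathbb E\zeta^p\le C_p\,r/s^p.$$

*Proof.* For $\gamma\ge t$, let $U_\gamma,\Lambda_\gamma,X_\gamma$ be the parts of $U,\Lambda,X$ belonging to eigenvalues at least $\gamma$. Put $M_\gamma=E_\gamma U_\gamma$. From $\Sigma=H-\Delta$,

$$X_\gamma=QHU_\gamma\Lambda_\gamma^{-1/2}-Q\Sigma_\gamma^{1/2}M_\gamma,\qquad Q\Sigma_\gamma^{1/2}=X_\gamma U_\gamma^\top+\sqrt\gamma\,Q(I-U_\gamma U_\gamma^\top).\tag{7}$$

Consequently,

$$X_\gamma(I+U_\gamma^\top M_\gamma)=QHU_\gamma\Lambda_\gamma^{-1/2}-\sqrt\gamma\,Q(I-U_\gamma U_\gamma^\top)M_\gamma.$$

Let $n_\gamma$ count the singular values of $M_\gamma$ above $1/2$, and suppose that $\gamma\ge t_*:=\max(t,2\tau)$. On a subspace of codimension $n_\gamma$, we have $\|M_\gamma z\|\le\|z\|/2$. On that subspace the right-hand side has norm at most $\sqrt\gamma$, while $\|(I+U_\gamma^\top M_\gamma)z\|\ge\|z\|/2$.

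Thus $X_\gamma$ has at most $n_\gamma$ singular values above $2\sqrt\gamma$. Since $XX^\top\preceq X_\gamma X_\gamma^\top+\gamma I$, at most $n_\gamma$ eigenvalues of $XX^\top$ exceed $5\gamma$.

Let $\zeta_0=\|(XX^\top-5t_*I)_+\|_p$. Eqn (6) with $q=2p+2$ gives $\mathbb En_\gamma\le C_p\,r(s\gamma)^{-p-1}$. Hence

$$\mathbb E\zeta_0^p\le p\,5^p\int_t^\infty\gamma^{p-1}\,\mathbb En_\gamma\,d\gamma\le C_p\,r/s^p.$$

If $2\tau>t$, then $\|X\|_{2p}^2\le10\tau r^{1/p}+\zeta_0$.

If $2\tau\le t$, let $J$ be the spectral projector of $XX^\top$ for $[0,10t]$. Then $\|J^\perp X\|_{2p}^2\le2\zeta_0$ and $\|JQ\Sigma_t^{1/2}\|^2\le11t$. Also $QHU\Lambda^{-1/2}=(QH)X\Lambda^{-1}$. Multiplying the first identity in Eqn (7) by $J$, with $\gamma=t$, gives

$$\|X\|_{2p}\le\sqrt{2\zeta_0}+\tfrac12\|X\|_{2p}+\sqrt{11t}\,\|M_t\|_{2p}.$$

In both cases we can take $\zeta=16\zeta_0+88t\|M_t\|_{2p}^2$. Eqn (6) with $q=2p$ completes its moment bound. □

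### C.3 The Proof of Lemma 4

**Lemma 4.** *Let $p>1$ and $\ell\ge2k$. There is a deterministic $t_0\le C_p\max(1/s,\,T\ell^{-1/p})$ such that $\mathbb E[\tau\,\mathbf 1\{2\tau>t_0\}]\le2/s$.*

*Proof.* Let $H_\perp=\Pi_*^\perp H\Pi_*^\perp$. We first show that

$$\mathbb E\,\#\{j:\lambda_j(H_\perp)>\gamma\}\le(22T/\gamma)^p\qquad\text{for }\gamma\ge4p/s.\tag{8}$$

Put $b=\gamma/22$, and divide the eigenvectors $u_j$ with $j>k$ and $\lambda_j>0$ into blocks. Block $0$ has $\lambda_j>b$, and block $g\ge1$ has $4^{-g}b<\lambda_j\le4^{1-g}b$. Let $d_g$ be the size of block $g$. By interlacing, deleting block $0$ lowers the count in Eqn (8) by at most $d_0$.

For a sample $x$, let $x^{(g)}$ be its component in block $g$. The weights $c_g=(\|x^{(g)}\|^2+2^{-g})/2$, $g\ge1$, sum to at most $1$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{g\ge1}x^{(g)}\Big)\Big(\sum_{g\ge1}x^{(g)}\Big)^\top\preceq\sum_{g\ge1}\frac{x^{(g)}x^{(g)\top}}{c_g}.$$

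Averaging over the sample dominates the rest of $H_\perp$ by a block-diagonal matrix. Its block $g$ is a sum of independent positive semidefinite matrices of norm at most $R=2/s$. The mean of this block has norm at most $\mu_g=8b\,2^{-g}$.

Apply (C) with $e^{\vartheta R}=\gamma/\mu_g$, using $\mathbf 1\{y>\gamma\}\le e^{\vartheta(y-\gamma)}$. The expected number of eigenvalues of block $g$ above $\gamma$ is at most

$$d_g(e\mu_g/\gamma)^{\gamma s/2}\le d_g4^{-gp}.$$

Since $\sum_{g\ge0}d_g4^{-gp}\le\sum_{j>k}(\lambda_j/b)^p$, Eqn (8) follows.

Now let $h=\ell+1-k\ge\ell/2$, and let $Z$ be the sum of the top $h$ eigenvalues of $H_\perp$. Interlacing gives $\tau\le Z/h$. With $\gamma_0=\max(4p/s,\,22Th^{-1/p})$, Eqn (8) yields

$$\mathbb EZ\le h\gamma_0+\int_{\gamma_0}^\infty(22T/\gamma)^p\,d\gamma\le\frac{p}{p-1}\,h\gamma_0.$$

We can write $Z$ as the maximum of $\operatorname{tr}(JH_\perp)$ over projectors $J$ of rank $h$. Removing $x_j$ decreases $Z$ by at most $\|J\Pi_*^\perp x_j\|^2/s$, where $J$ is a maximizer. These decrements are at most $1/s$ each and sum to at most $Z$. The Efron–Stein inequality gives $\operatorname{Var}Z\le\mathbb EZ/s$.

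Take $t_0=4\,\mathbb EZ/h$. If $\mathbb EZ=0$, then $\tau=0$. Otherwise, on the event $2\tau>t_0$ we have $Z>2\,\mathbb EZ$, so $\tau\le Z\le2(Z-\mathbb EZ)^2/\mathbb EZ$. Taking expectations finishes the proof. □

### C.4 The Proof of Theorem 1 for $p>1$

**Theorem 1 (case $p>1$).** *CAPS satisfies $\mathbb E\,\mathrm{err}_p\le C_p\rho_p$.*

*Proof.* **First, suppose that $\ell>4k$.** Let $t=\max(t_0,1/s,\lambda_{2k+1})$, and let $r$ count the indices $i\le2k$ with $\lambda_i\ge t$. This is a cut. Lem 3 and Lem 4 give $\mathbb E\|X\|_{2p}^2\le C_pk^{1/p}/s$.

By Hölder's inequality, $\mathbb E\|X\|_F^2\le C_pk/s$. The first claim of Lem 2 then gives

$$\mathbb E\,\mathrm{err}_1\le C_pk/s+(k-r)_+t.\tag{9}$$

At least one of the following three cases holds.

1. $t=\lambda_{2k+1}$. Then $r=2k$ and $t\le Tk^{-1/p}$. By Eqn (9), $t^{p-1}\mathbb E\,\mathrm{err}_1\le C_pT^{p-1}k^{1/p}/s$.
2. $t\le C_p/s$. By Eqn (9), $t^{p-1}\mathbb E\,\mathrm{err}_1\le C_pk/s^p$.
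3. $t\le C_pT\ell^{-1/p}$. By Section B.2, $t^{p-1}\mathbb E\,\mathrm{err}_1\le C_pT^{p-1}k\ell^{1/p-1}/\sqrt{\ell s}$.

In each case $t^{p-1}\mathbb E\,\mathrm{err}_1\le C_p(T^{p-1}\rho_p+\rho_p^p)$. Lem 2, Jensen's inequality and Eqn (5) prove the bound.

**Next, suppose that $\ell\le4k$.** By Eqn (2), it suffices to show $\mathbb E\|\delta\|_p\le C_pk^{1/p}/\sqrt{ks}$. Put $P'=P-\Pi$. Since $QHP=0$,

$$\Pi^\perp\Sigma\Pi^\perp=(P'\Sigma P'+QHQ)+P'\Delta P'-\Pi^\perp\Delta\Pi^\perp.$$

Apart from zeros, the matrix in parentheses has eigenvalues $\theta_{k+1},\dots,\theta_\ell,\hat\lambda_{\ell+1},\hat\lambda_{\ell+2},\dots$. We have $\theta_i\le\lambda_i$ and $\hat\lambda_{k+j}\le\lambda_j(\Pi_*^\perp H\Pi_*^\perp)$. By Mirsky's inequality, this list is entrywise at most $(\lambda_{k+j}+g_j)_j$, for some $g\ge0$ with $\|g\|_p\le\|\Pi_*^\perp\Delta\Pi_*^\perp\|_p$.

Decreasing rearrangement is monotone and does not increase $\ell_p$ distances. Since $\delta\ge0$ and $P'\preceq\Pi^\perp$, another use of Mirsky's inequality gives

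$$\|\delta\|_p\le\|\Pi_*^\perp\Delta\Pi_*^\perp\|_p+2\|\Pi^\perp\Delta\Pi^\perp\|_p.\tag{10}$$

In particular, $\|\delta\|_2\le3\|\Delta\|_F$. For $p\le2$, interpolation with Eqn (3) gives $\|\delta\|_p\le3k^{1/p-1/2}\|\Delta\|_F$, which suffices.

For $p>2$, take a cut with $t=2/k$. Then $r\le k$ and $2\tau\le t$. Since $\lambda_{k+1}\le t$, the first term in Eqn (10) is at most $t\|E_t\|_p$. By Eqn (7),

$$\Pi^\perp\Sigma_t^{1/2}=XU^\top+Y,\qquad Y=P'\Sigma_t^{1/2}+\sqrt t\,Q(I-UU^\top),$$

and $\|Y\|^2\le(\theta_{k+1}+t)+t\le3t$. Hölder's inequality for Schatten norms gives

$$\|\Pi^\perp\Delta\Pi^\perp\|_p\le3t\|E_t\|_p+\big(2\sqrt{3t}\,\|X\|_{2p}+\|X\|_{4p}^2\big)\|E_t\|_{2p}.$$

Apply the Cauchy–Schwarz inequality, Eqn (6) with $O=I$, and Lem 3 with exponents $p$ and $2p$. We obtain

$$\mathbb E\|\delta\|_p\le C_pk^{1/p}\sqrt{\frac ks}\Big(\frac1k+\frac1{\sqrt{ks}}+\frac1s\Big)\le\frac{3C_pk^{1/p}}{\sqrt{ks}}.\qquad\square$$

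## D Analysis of Arbitrary Compression Rules

In this section, every data set consists of repeated copies of orthonormal vectors, which we call atoms. The kernel matrix is block diagonal with all-ones blocks, so it is a limit of Gaussian kernel matrices of separated clusters. After scaling, $\Sigma$ is the diagonal matrix of atom frequencies.

### D.1 The Proof of Theorem 2

We provide one lemma for each term of $\rho_p$. The first uses a standard testing argument in the style of Assouad's lemma.

**Lemma 5.** *For every compression rule, some such data set has $\mathbb E\,\mathrm{err}_p\ge k\ell^{1/p-1}/(130\sqrt{\ell s})$.*

*Proof.* Take $k$ groups of $g=\lceil4\ell/k\rceil$ atoms, so that there are $d=kg\le5\ell$ atoms. Choose a rational $b$ with

$$\frac1{13\sqrt{\ell s}}\le b\le\frac1{\sqrt{160\ell s}}.$$

Independently in each group, mark one atom uniformly at random. Give unmarked atoms frequency $\sigma=(1-kb)/d$ and marked atoms frequency $\sigma+b$. Each group has total frequency $1/k$, and $\Pi_*$ projects onto the marked atoms.

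Fix a group $\Gamma$ with marked atom $j_*$. Compare the sampling distribution with the one in which every atom of $\Gamma$ has frequency $1/d$ and the other groups are unchanged. The $\chi^2$ divergence for one sample is $db^2(1-1/g)\le1/(32s)$. The Kullback–Leibler divergence for $s$ samples is therefore at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

Under the modified distribution, $P$ is independent of $j_*$. The quantity $P_{j_*j_*}-g^{-1}\sum_{j\in\Gamma}P_{jj}$ then has mean zero. It lies in $[-1,1]$, so its true mean is at most $1/4$. Summing over groups gives

$$\mathbb E\operatorname{tr}(P\Pi_*)\le\ell/g+k/4\le k/2.$$

Let $d'=d-\operatorname{rank}\Pi\in[d-k,d]$. The matrix $\Pi^\perp\Sigma\Pi^\perp$ has rank $d'$ and trace at least $\sigma d'+b(k-\operatorname{tr}(P\Pi_*))$. Since $T=\sigma(d-k)^{1/p}$, Hölder's inequality gives

$$\mathrm{err}_p\ge d^{1/p-1}\,b\,\big(k-\operatorname{tr}(P\Pi_*)\big).$$

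The mean over markings and samples is at least $(5\ell)^{1/p-1}bk/2$. Some fixed marking attains this bound. □

**Lemma 6.** *Let $k\le m\le s$. Suppose that, on such data sets, $\operatorname{col}(W)\subset\operatorname{span}(x_1,\dots,x_m)$. Then some such data set has $\mathbb E\,\mathrm{err}_p\ge k^{1/p}/(5m)$.*

*Proof.* Give $k$ atoms frequency $1/(2m)$, and spread the remaining mass evenly over $D\ge2m$ further atoms. Let $Z$ count the atoms among the first $k$ that do not occur in $x_1,\dots,x_m$. Then $\mathbb EZ\ge k/2$, and $\Pi$ annihilates these $Z$ atoms.

Therefore $\mathrm{err}_1\ge Z\big(1/(2m)-1/D\big)$. For $p>1$,

$$\mathrm{err}_p\ge\frac{Z^{1/p}}{2m}-D^{1/p-1}\ge\frac{Zk^{1/p-1}}{2m}-D^{1/p-1}.$$

Take expectations and choose $D$ sufficiently large. □

**Theorem 2.** *For every compression rule, some $K$ with unit diagonal has $\mathbb E\,\mathrm{err}_p\ge\rho_p/135$.*

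*Proof.* Apply Lem 5, and Lem 6 with $m=s$. Then use $\max(y/5,z/130)\ge(y+z)/135$. □

## E Analysis of the Inner Nyström Step

In this section, $R$ projects onto $\operatorname{span}(x_1,\dots,x_m)$. Put $\hat S=S/\sqrt s$, $G=\hat S^\top\hat S$ and $G'=\hat S^\top R\hat S$. Then $sG'$ is the Nyström approximation of $K_S$ from its first $m$ columns. The matrix $A$ consists of the top $\min(\ell,\operatorname{rank}G')$ eigenvectors of $G'$.

### E.1 The Proof of Lemma 7

**Lemma 7.** *Suppose that $\|R^\perp HR^\perp\|\le\omega'$. Then $\lambda_i(PHP)\ge\hat\lambda_i-\omega'$ for $i\le\ell$, and*

$$\|QHQ\|\le\hat\lambda_{\ell+1}+\omega',\qquad\|QHP\|\le\omega'.$$

*Proof.* We have $0\preceq G-G'\preceq\omega'I$. Since $PHP\succeq\hat SAA^\top\hat S^\top$,

$$\lambda_i(PHP)\ge\lambda_i(A^\top GA)\ge\lambda_i(G')\ge\hat\lambda_i-\omega'.$$

Let $\tau'=\lambda_{\ell+1}(G')\le\hat\lambda_{\ell+1}$. From $Q\hat S=Q\hat S(I-AA^\top)$, we get $\|QHQ\|=\|Q\hat S\|^2\le\tau'+\omega'$.

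Finally, take $z\in\operatorname{col}(A)$ and put $y=z^\top(G-G')z\le\omega'\|z\|^2$. Then

$$\omega'\|\hat Sz\|^2\ge\omega'(\tau'\|z\|^2+y)\ge(\tau'+\omega')y.$$

Since $G'z\in\operatorname{col}(A)$,

$$\|QH\hat Sz\|^2=\|Q\hat S(G-G')z\|^2\le(\tau'+\omega')\,\omega'y\le\omega'^2\|\hat Sz\|^2.\qquad\square$$

### E.2 The Proof of Theorem 3

*Proof.* For the lower bound, note that $\operatorname{col}(W)\subset\operatorname{col}(HR)$. On the data sets of Section D, both $H$ and $R$ are diagonal, so this space lies in $\operatorname{col}(R)$. Thus Lem 5 and Lem 6 apply.

For the upper bound, we use regularized spectral approximation, as in Musco & Musco (2017) and Chenakkod & Dereziński (2026). Let $H_j=j^{-1}\sum_{i\le j}x_ix_i^\top$. There is an absolute constant $c_0$ such that, for fixed $j\le s$ and $\gamma\ge4c_0L/j$, with probability at least $1-\alpha/3$,

$$\pm(H_j-\Sigma)\preceq\sqrt{c_0L/(j\gamma)}\,(\Sigma+\gamma I).\tag{11}$$

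This follows from (B) after conjugating by $(\Sigma+\gamma I)^{-1/2}$. The summands have norm at most $1/(j\gamma)$. Their variance is dominated by a matrix $M$ with $\|M\|=1/(j\gamma)$ and $\operatorname{tr}M/\|M\|\le1+1/\gamma$.

Set $\omega=4c_0L/m$, $\mu=\lambda_{\ell+1}+\omega$ and $\varepsilon=\sqrt{c_0L/(s\mu)}\le1/2$. Assume Eqn (11) for $(j,\gamma)=(m,\omega)$, $(s,\omega)$ and $(s,\mu)$. The first instance gives $\|R^\perp\Sigma R^\perp\|\le\omega$, and the second then gives $\|R^\perp HR^\perp\|\le2\omega$. The third gives $\hat\lambda_{\ell+1}\le2\mu$ and $\Sigma+\mu I\preceq2(H+\mu I)$. By Lem 7,

$$\|QHP\|\le2\omega,\qquad\|QHQ\|\le4\mu,\qquad\|Q(\Sigma+\mu I)Q\|\le10\mu.$$

Take $t=\max(8\mu,\lambda_{2k+1})$, and let $r$ count the indices $i\le2k$ with $\lambda_i\ge t$. From

$$X=(QHQ)X\Lambda^{-1}+QHPU\Lambda^{-1/2}-Q\Delta U\Lambda^{-1/2},$$

we get

$$\|X\|\le\tfrac12\|X\|+2\omega/\sqrt t+\varepsilon\sqrt{10\mu}\,\sqrt{9/8}.$$

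Since $\varepsilon^2\mu\le\omega/4$, it follows that $\|X\|^2\le C\omega$ for an absolute constant $C$. Hence $\|X\|_{2p}^2\le2Ck^{1/p}\omega$. By Lem 2, the indices $i\le r$ contribute $O(k\omega)$ to $\mathrm{err}_1$.

If $r<i\le k$, then $\lambda_i<t=8\mu$. Eqn (11) and Lem 7 give

$$(1+\varepsilon)\theta_i+\varepsilon\mu\ge\lambda_i(PHP)\ge(1-\varepsilon)\lambda_i-\varepsilon\mu-2\omega,$$

so $\lambda_i-\theta_i\le18\varepsilon\mu+2\omega$.

Thus $\mathrm{err}_1=O(k\omega)$ unless $r<k$ and $\lambda_{\ell+1}>\omega$. In that exceptional case $\mu\le2/\ell$, so $\mathrm{err}_1$ has an additional term $O(k\sqrt{L/(\ell s)})$, and

$$\lambda_k<t\le16\lambda_{\ell+1}\le32T\ell^{-1/p}.$$

In all cases $t=O(Tk^{-1/p}+\omega)$. Therefore $t^{p-1}\mathrm{err}_1\le C_p(T^{p-1}\rho+\rho^p)$, where $\rho$ is the bracket in Thm 3. Its second term is needed only in the exceptional case, which cannot occur when $\lambda_k\ge16\lambda_{\ell+1}$. Lem 2 and Eqn (5) finish the proof. □
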